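# The Particle Exponent of a Mixing POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Xu recently gave a regret bound for particle-filter control of POMDPs under a Doeblin condition and bounded observation densities. Its particle term decays more slowly than the Monte Carlo rate $J^{-1/2}$. We ask whether this slowdown is real, and determine the correct exponent. If the Doeblin constant is $\varepsilon$ and the sensor has Rényi capacities $\mathsf C_\rho$, the exponent is the largest $\beta_\star\le 1/2$ satisfying
$$\beta_\star\,\mathsf C_{1/(1-\beta_\star)}\le\log\frac1{1-\varepsilon}.$$
Up to logarithms, the worst-case time-uniform filtering error and regret per round are both $J^{-\beta_\star}$, whatever the discount factor. With $M$ states, or with transition densities bounded by $M$, the rate is $\min(J,M)^{1/2-\beta_\star}J^{-1/2}$. The bootstrap filter attains this rate even when the actions depend on the particles, and no algorithm with the same sampling budget improves on it. For a fixed one-dimensional model, the slow rate persists forever under every standard resampling scheme. The results sharpen the particle term of Tan and Xu under fast mixing and correct it under slow mixing.

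## 1 Introduction

A model-based agent in a partially observable Markov decision process (POMDP) usually represents its belief by $J$ particles and plans from them. Over a fixed number of steps, the error of this representation is of order $J^{-1/2}$. An agent that runs indefinitely needs a bound that is uniform in time.

The classical uniform bound keeps the rate $J^{-1/2}$, but it requires the transition density to be bounded both below and above [8, 10, 13]. The upper bound excludes dynamics with a deterministic component on a continuous state space. On a finite space it can be as large as the number of states, and it enters the error through its cube.

Tan and Xu [19] analyze a learning, filtering and planning pipeline assuming only the lower bound, known as the Doeblin condition, together with observation densities in $[g_{\min},g_{\max}]$. For discount factor $\gamma$, their regret bound has a particle term of order $J^{-1/(2\kappa_{\rm pf})}$ per round, where
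$$\kappa_{\rm pf}=\max\Bigl\{1,\ \frac{\log(2g_{\max}^2/g_{\min}^2)}{\log(1/\gamma)}\Bigr\}.$$
The exponent comes from truncating a class of test functions generated by planning. They give no lower bound, and their two-state experiment shows roughly the Monte Carlo rate. This raises the question:

> *Under the Doeblin condition alone, is a slower particle rate unavoidable, and which property of the POMDP sets its exponent?*

### 1.1 Our Contributions

We show that the slower rate is unavoidable and that it arises in the filter, before any planning. Its exponent compares how quickly the sensor acquires information with how quickly the dynamics erase it.

1. **An exact exponent.** We define $\beta_\star$ from the sensor and the Doeblin constant. We prove time-uniform bounds with this exponent for the filtering error, the action-value error and the regret (Theorem 1).

2. **Optimality among sampling algorithms.** For every sensor, Doeblin constant and number of states, the rate is minimax up to logarithms (Theorem 2).

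3. **Persistence.** The error $J^{-\beta_\star}$ occurs in the long-run average, with a known model and any unbiased resampling scheme (Theorem 3). To our knowledge, this is the first sharp time-uniform exponent below $1/2$ for a particle filter with a Doeblin signal and bounded likelihoods.

4. **An explicit threshold.** Over the whole class of [19], the exponent is $1/2$ exactly when $1-\varepsilon$ is at most the ratio of the geometric mean to the arithmetic mean of $g_{\min}$ and $g_{\max}$ (Proposition 1).

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 states and interprets the results, and Section 5 works through an example. Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Problem Formulation

**POMDP model.** We consider a POMDP $(\mathcal S,\mathcal A,\mathcal O,P,Z,r,\gamma,b_0)$ with standard Borel state and observation spaces, finite $\mathcal A$, rewards in $[0,R_{\max}]$ and $\gamma\in(0,1)$. It evolves by
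$$S_0\sim b_0,\qquad S_{t+1}\sim P(\cdot\mid S_t,A_t),\qquad O_{t+1}\sim Z(o\mid S_{t+1})\,do,$$
where $do$ is a reference measure. The agent learns about the state only through the $O_t$. We take the model as known in order to isolate the particle error.

**Sensors.** A *sensor* is a measurable family of densities $W(o\mid x)$ indexed by inputs $x$ in a standard Borel space $\mathcal X$. A POMDP *uses* $W$ if $Z(o\mid s)=W(o\mid\phi(s))$ for a measurable map $\phi:\mathcal S\to\mathcal X$. Every POMDP uses the sensor $W=Z$. The distinction lets us fix the measurement device and vary the dynamics.

**Beliefs and values.** Let $b_t$ be the posterior law of $S_t$, so that $b_{t+1}=\tau(b_t,A_t,O_{t+1})$ for the Bayes update $\tau$. We write $b(f)=\int f\,db$. Let $V^\star$ and $Q^\star$ be the optimal value functions of the belief MDP, and put
$$V_{\max}=\frac{R_{\max}}{1-\gamma},\qquad d_Q(b,b')=\max_a|Q^\star(b,a)-Q^\star(b',a)|.$$

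**Regret.** As in [19], each round is charged the value lost from that round onward:
$$\mathrm{regret}_t=\mathbb E\Bigl[V^\star(b_t)-\sum_{u\ge0}\gamma^u r(S_{t+u},A_{t+u})\Bigr],\qquad \mathrm{Reg}_T=\sum_{t=1}^T\mathrm{regret}_t.$$
With $\mathrm{gap}_t=V^\star(b_t)-Q^\star(b_t,A_t)\ge0$, telescoping the Bellman equation gives
$$\mathrm{regret}_t=\sum_{u\ge0}\gamma^u\,\mathbb E\,\mathrm{gap}_{t+u}.\tag{1}$$

## 3 The Particle Controller

**Filtering update.** The bootstrap filter starts from $J$ independent draws from $b_0$. After action $a$ and observation $o$, it moves each particle independently by $P(\cdot\mid s,a)$ and weights it by $Z(o\mid\cdot)$. It then draws $J$ particles independently from the normalized weights. We write $b_t^J$ for their empirical measure and call it the *cloud*.

**Approximate planning.** A *controller* is any randomized rule that chooses $A_t$ from the actions, observations and clouds seen so far. It has *planning error* $\zeta$ if $A_t$ maximizes an estimate $\widehat Q_t$ with
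$$\mathbb E\max_a|\widehat Q_t(a)-Q^\star(b_t^J,a)|\le\zeta\qquad\text{for all }t.$$
For the tree search of [19], $\zeta$ collects the Monte Carlo error and the QMDP bias. The *exact planner* has $\zeta=0$.

**Alternatives.** Our lower bounds cover two wider classes of methods.

- An *unbiased resampling scheme* replaces the weighted particles by at most $J$ weighted copies of total weight one, and preserves each particle's weight in expectation. It may use the weights, the genealogy and fresh randomness. Multinomial, residual, stratified and systematic resampling qualify, as do resampling triggered by the effective sample size and no resampling at all.
- A *sampling algorithm* knows $P$, $Z$ and $r$ and has unlimited computation. It accesses $b_0$ through at most $J$ independent samples per round. The bootstrap filter with the exact planner is one example.

## 4 Error Analysis and Regret Guarantee

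### 4.1 Assumptions and main results

We use the assumption of [19].

**Assumption 1 (Doeblin mixing and bounded weights).**

1. There are $\varepsilon\in(0,1)$ and a probability measure $\nu$ with $P(\cdot\mid s,a)\ge\varepsilon\nu$ for all $s,a$.
2. The POMDP uses a sensor with $0<g_{\min}\le W(o\mid x)\le g_{\max}<\infty$.

Write $\lambda=1-\varepsilon$ and $\Lambda=g_{\max}/g_{\min}$. Let $M\in[1,\infty]$ be such that $P(\cdot\mid s,a)\le M\bar\nu$ for all $s,a$ and some probability measure $\bar\nu$. The value $M=\infty$ imposes no restriction, and $M=|\mathcal S|$ always works on a finite space. Put $\bar M=\min(J,M)$.

For $\beta\in[0,1)$, we write $\rho=1/(1-\beta)$ throughout. For a law $p$ on $\mathcal X$, define
$$G_p(\beta)=\int\Bigl(\int W(o\mid x)^\rho\,p(dx)\Bigr)^{1/\rho}do,\qquad G(\beta)=\sup_pG_p(\beta).$$
Then $\beta^{-1}\log G_p(\beta)$ is Sibson's mutual information of order $\rho$, and $\beta^{-1}\log G(\beta)$ is the Rényi capacity $\mathsf C_\rho$ [1, 18].

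**Definition 1 (Particle exponent and rate).**
$$\beta_\star=\max\{\beta\in[0,\tfrac12]:\lambda G(\beta)\le1\},\qquad \Delta=\frac{\bar M^{1/2-\beta_\star}}{\sqrt J}.$$
Under Assumption 1 alone, $\Delta=J^{-\beta_\star}$.

**Theorem 1 (Upper bound).** *Under Assumption 1, there is a constant $C=C(\varepsilon,\Lambda,|\mathcal A|)$ such that, for every $J$, every controller and every measurable $f$ with $|f|\le1$,*
$$\sup_t\mathbb E|b_t^J(f)-b_t(f)|\le C\Delta\log^{3/2}(2\bar M),$$
$$\sup_t\mathbb E\,d_Q(b_t,b_t^J)\le\frac{CR_{\max}}{(1-\gamma)^2}\,\Delta\log^{3/2}(2\bar M).$$
*If the controller has planning error $\zeta$, then*
$$\sup_t\mathrm{regret}_t\le\underbrace{\frac{2CR_{\max}}{(1-\gamma)^3}\,\Delta\log^{3/2}(2\bar M)}_{\text{particles}}+\underbrace{\frac{2\zeta}{1-\gamma}}_{\text{planning}}.$$
*If $\lambda G(1/2)<1$, the logarithms can be removed, with $C$ also depending on $1-\lambda G(1/2)$.*

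In the next two theorems, $W$ is any sensor satisfying part 2 of Assumption 1 and $\varepsilon\in(0,1)$ is arbitrary. The POMDPs constructed use $W$ and satisfy part 1 with this $\varepsilon$. The constants $c,M_0,J_0>0$ depend only on $\varepsilon$ and $\Lambda$.

**Theorem 2 (Minimax lower bound).** *Let $\bar M\ge M_0$. For every sampling algorithm that outputs estimates $\hat f_t$ of $b_t(f)$, there are a POMDP with at most $\bar M$ states and a function $|f|\le1$ such that*
$$\sup_t\mathbb E|\hat f_t-b_t(f)|\ge c\,\Delta/\log^2\bar M.$$
*For every sampling algorithm that outputs actions, there is such a POMDP with two actions on which*
$$\sup_t\mathrm{regret}_t\ge cR_{\max}\,\Delta/\log^2\bar M.$$

Theorem 2 concerns the worst round. The next result shows that particle filters pay the same price on average over all rounds.

**Theorem 3 (Persistence).** *For every $J\ge8$ there are dynamics and a function $|f|\le1$ such that, under every unbiased resampling scheme,*
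$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|b_t^J(f)-b_t(f)|\ge\frac{\varepsilon}{10\Lambda^2}\cdot\frac{J^{-\beta_\star}}{\log J}.$$
*If the supremum defining $G(\beta_\star)$ is attained, as it is for finite $\mathcal X$, the same dynamics and $f$ serve for all $J$. For $J\ge J_0$ and each scheme, rewards for two actions can be chosen so that the exact planner has*
$$\limsup_{T\to\infty}\mathrm{Reg}_T/T\ge cR_{\max}\,J^{-\beta_\star}/\log^2J.$$

**Reading the bounds.** Ignoring logarithms, the worst-case error decays as $J^{-\beta_\star}$ until $J$ reaches $M$. After that it follows the Monte Carlo rate, with a constant of order $M^{1/2-\beta_\star}$. Accuracy $\delta$ therefore takes about
$$\min\{\delta^{-1/\beta_\star},\ M^{1-2\beta_\star}\delta^{-2}\}$$
particles. The discount factor and the number of actions affect only constants.

**Technical challenges.** The upper bound faces three difficulties.

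First, later actions depend on earlier sampling errors, so conditioning on the actions changes the law of the particles. We instead measure each sampling error in seminorms that maximize over all future policies.

Second, the usual pathwise contraction of the filter needs an upper bound on the transition density. We prove forgetting in expectation by coupling two draws from the posterior at a common restart.

Third, bounding the Bayes normalizer at every step would lose a power of $\Lambda$ per step and spoil the exponent. We avoid this by observing that the expected error is a seminorm in the initial law of the hidden state.

**Remark 1 (Relation to strong mixing).** If $\varepsilon\nu\le P\le M\nu$, the classical bound is $2(M/\varepsilon)^3\Lambda/\sqrt J$ for functions of oscillation at most one [13, Lemma 2.3]. That bound holds for every fixed observation sequence. On average over observations generated by the model, Theorem 1 lowers the power of $M$ from $3$ to $1/2-\beta_\star$. The examples of Theorem 2 satisfy this two-sided condition, so the power cannot be lowered further.

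### 4.2 Understanding the exponent

The Doeblin condition says that at each step the state restarts from $\nu$ with probability $\varepsilon$. Call the particles that descend from one restart a *family*.

The following picture is heuristic. If the motion between restarts is deterministic, a family carries only one sample's worth of information. Each step multiplies its weight by about $\lambda W(o\mid x)/q(o)$, where $q$ is the predictive density. Such products develop power-law tails [14]. The $\ell_\rho$ norm of the vector of family weights is multiplied by about $\lambda G_p(\beta)$ per step. When this factor exceeds one, the norm must grow until a few families dominate it. Lemma 5 makes this last step rigorous.

**Proposition 1 (Properties of the exponent).**

1. *The functions $\log G_p$ and $\log G$ are convex, and $1\le G_p(\beta)\le G(\beta)\le\Lambda^\beta$. Hence $\beta_\star>0$, and $\lambda G(\beta_\star)=1$ whenever $\beta_\star<1/2$.*
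2. *If the sensor has Shannon capacity $\mathsf C_1>0$, in nats, then $\beta_\star\le\log(1/\lambda)/\mathsf C_1$. Moreover, $\beta_\star\sim\varepsilon/\mathsf C_1$ as $\varepsilon\to0$.*
3. *The largest value of $G(\beta)$ over all sensors with values in $[g_{\min},g_{\max}]$ is*
$$\max_{0\le u\le1}\frac{(1+u(\Lambda^\rho-1))^{1/\rho}}{1+u(\Lambda-1)}.$$
*All these sensors have $\beta_\star=1/2$ if and only if*
$$1-\varepsilon\le\frac{2\sqrt{g_{\min}g_{\max}}}{g_{\min}+g_{\max}}.$$

Under slow mixing and with $M=\infty$, accuracy $\delta$ thus costs about $\delta^{-\mathsf C_1/\varepsilon}$ particles. The power is the number of nats that the sensor can collect between two restarts.

## 5 Case Study

**The doubling map with restarts.** Let $\mathcal S=[0,1)$. The state moves to $2s\bmod1$ with probability $1-\varepsilon$ and is redrawn uniformly otherwise. The sensor reports the leading binary digit, correctly with probability $0.85$. This is the sensor of the Tiger experiment in [19].

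By concavity and symmetry, the uniform input law maximizes $G_p$. Hence
$$G(\beta)=2^\beta(0.85^\rho+0.15^\rho)^{1/\rho},\qquad\mathsf C_1\approx0.2704.$$
Let $f$ be the second binary digit, written as a sign. Theorem 1 and the proof of Theorem 3 show that the long-run mean error for this $f$ is $J^{-\beta_\star+o(1)}$. The table evaluates the exponents numerically.

| $\varepsilon$ | $0.005$ | $0.05$ | $0.1$ | $\ge0.181$ |
|---|---|---|---|---|
| $\beta_\star$ | $0.018$ | $0.17$ | $0.31$ | $1/2$ |
| $1/(2\kappa_{\rm pf})$ at $\gamma=0.8$ | $0.027$ | $0.027$ | $0.027$ | $0.027$ |

The Tiger problem itself has $M=2$, so Theorem 1 gives it the rate $J^{-1/2}$.

**Remark 2 (Consequence for the bound of [19]).** Add two actions that do not affect the dynamics, with rewards $R_{\max}(1\pm f)/2$. Then $d_Q(b,b')\ge R_{\max}|b(f)-b'(f)|/2$. The first column of the table therefore contradicts the estimate $\mathbb E\,d_Q=\widetilde O(J^{-1/(2\kappa_{\rm pf})})$ of [19, Appendix D.3], from which their particle term is derived. By Proposition 1, no positive exponent independent of $\varepsilon$ is possible.

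Their proof applies [13, Lemma 2.3] with an upper bound on the transition density that Assumption 1 does not supply. For a known model, Theorem 1 gives a valid replacement.

## 6 Discussion

Under Doeblin mixing, the number of particles needed for filtering and control is governed by one equation relating the restart rate to the Rényi capacity of the sensor. The bootstrap filter already attains the best worst-case exponent available from samples, and changing its resampling scheme does not improve that exponent.

**Limitations.** The bounds match only up to logarithmic factors. They are worst-case over dynamics, and a particular model may be easier. The constant in Theorem 1 is not optimized, and our proof makes it exponential in $1/\varepsilon$. Persistence is proved for particle filters with $M=\infty$, while the bound for all sampling algorithms concerns the worst round. We do not treat model learning. The heuristic of Section 4.2 suggests stable rather than Gaussian fluctuations for the doubling map when $\beta_\star<1/2$, which we have not proved.

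## A Further Related Work

**Time-uniform particle approximation.** Del Moral and Guionnet [10] introduced the derivation of uniform particle bounds from filter stability, including upper bounds with exponents below $1/2$. Later work replaces global two-sided mixing by local mixing combined with drift or confinement conditions [9, 11, 21]. Van Handel [20] proves time-average consistency under weak ergodicity assumptions, without a rate. Filter stability without full mixing is studied in [6, 12]. Our forgetting lemma follows the coupling approach of [12], together with the splitting construction of [16].

**Particles in control.** Lim et al. [15] bound the error of particle-belief planning in terms of a bound on the importance weights over the planning horizon. Bayraktar et al. [3] obtain sharp rates for controlled diffusions on a fixed horizon. Neither addresses an indefinitely running filter.

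**Information and sample size.** Weight collapse, and its relation to relative entropy, is well understood for a single importance sampling step [4, 5]. The closest antecedent of our formula is the soft-covering theorem of Yagli and Cuff [22]. They express the exact total variation exponent of a random codebook through Sibson's information of orders $\rho\in[1,2]$. Lemma 1 can be read as a soft-covering bound for a controlled hidden chain whose controller sees the codebook. That Rényi capacity also controls channels with feedback is known [17]. Theorem 2 uses a hypercube prior in the manner of Assouad [2].

## B Detailed Error Analysis and Proofs

We write $|w|_\rho$ for the $\ell_\rho$ norm and $\|\mu\|_{\rm TV}=|\mu|(\mathcal S)$. For independent uniform signs $\sigma_i$, we use Hoeffding's inequality and the Khintchine bound
$$\mathbb E\Bigl|\sum_i\sigma_iw_i\Bigr|\ge|w|_2/\sqrt3.\tag{2}$$

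### B.1 Proof of Proposition 1

Fix $p$, and put $q(o)=\int W(o\mid x)\,p(dx)$ and $Y_o(x)=W(o\mid x)/q(o)$. Under $p$, the variable $Y_o$ has mean one and lies in $[1/\Lambda,\Lambda]$. Moreover,
$$G_p(\beta)=\int q(o)\,\|Y_o\|_{L^\rho(p)}\,do.$$

*Part 1.* By Hölder's inequality, $\|Y_o\|_{L^\rho}$ is log-convex in $1/\rho=1-\beta$. Integrals and suprema preserve log-convexity. Also $1\le\mathbb EY_o^\rho\le\Lambda^{\rho-1}$, which gives the stated bounds. Thus $G$ is continuous and nondecreasing with $G(0)=1$, and the remaining claims follow.

*Part 2.* The derivative of $\log G_p$ at $0$ is $\int q(o)\,\mathbb E[Y_o\log Y_o]\,do$, the mutual information under $p$. The second derivative is bounded on $[0,1/2]$ in terms of $\Lambda$ alone. Hence $\beta\mathsf C_1\le\log G(\beta)\le\beta\mathsf C_1+O(\beta^2)$, which gives both claims.

*Part 3.* Write $q(o)=g_{\min}(1+u(\Lambda-1))$ with $u=u(o)\in[0,1]$. Convexity gives $\int W(o\mid x)^\rho\,p(dx)\le g_{\min}^\rho(1+u(\Lambda^\rho-1))$, and the upper bound follows.

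For equality, let $\mathcal X=\mathcal O=\mathbb R/\mathbb Z$ with $p$ uniform. Let $W(o\mid x)$ equal $g_{\max}$ when $o-x\in[0,u)$ and $g_{\min}$ otherwise, and scale Lebesgue measure so that these are densities. At $\rho=2$, the maximum is attained at $u=1/(\Lambda+1)$ and equals $(\Lambda+1)/(2\sqrt\Lambda)$. This gives the threshold. ∎

### B.2 Sampling Error against All Policies

Write $P(\cdot\mid s,a)=\varepsilon\nu+\lambda R_a(s,\cdot)$, where $R_a$ is a Markov kernel, and put $Z_o(s)=Z(o\mid s)$. For a finite signed measure $\mu$, let $\mu Z_o$ be the measure with density $Z_o$ with respect to $\mu$. Define
$$\mu L^{a,o}=\lambda(\mu R_a)Z_o,\qquad\mu K^{a,o}=\varepsilon\mu(1)\,\nu Z_o+\mu L^{a,o}.\tag{3}$$
Then $\tau(b,a,o)=bK^{a,o}/bK^{a,o}(1)$. For a word $h=(a_1,o_1,\dots,a_k,o_k)$, let $K^h$ and $L^h$ be the corresponding products.

Let $\mathcal F$ consist of the constant $1$, the function $f$ of Theorem 1, and the functions $r(\cdot,a)/R_{\max}$. Define seminorms by
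$$\|\mu\|_0=\max_{f'\in\mathcal F}|\mu(f')|,\qquad\|\mu\|_{k+1}=\max_a\int\|\mu L^{a,o}\|_k\,do.$$
Since $\int Z_o\,do=1$, induction gives
$$\lambda^k|\mu(1)|\le\|\mu\|_k\le\lambda^k\|\mu\|_{\rm TV}.$$
In particular, for every probability measure $m$,
$$\|\mu-\mu(1)m\|_k\le2\|\mu\|_k.\tag{4}$$

Set $\theta_k=\sqrt{2\log(2|\mathcal F||\mathcal A|^k)}\ge1$ and
$$e_k=\frac{4\theta_k}{\sqrt{\lambda J}}\,\min_{\beta\in\{0,\beta_\star\}}(\lambda G(\beta))^k\bar M^{1/2-\beta},\qquad\bar e=\sum_{k\ge0}e_k.$$
Using $\beta=\beta_\star$ for $k\le\log\bar M/\log(1/\lambda)$ and $\beta=0$ afterwards gives
$$\bar e\le C\Delta\log^{3/2}(2\bar M).\tag{5}$$
If $\lambda G(1/2)<1$, using $\beta=\beta_\star=1/2$ throughout gives $\bar e=O(J^{-1/2})$.

**Lemma 1 (Sampling error).** *Let $s_1,\dots,s_J$ be independent, let $g:\mathcal S\to[0,1]$ be measurable, and put $\hat\mu=J^{-1}\sum_jg(s_j)\delta_{s_j}$. Then $\mathbb E\|\hat\mu-\mathbb E\hat\mu\|_k\le e_k$.*

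*Proof.* Fix $\beta\in[0,1/2]$, so that $1\le\rho\le2$, and write $G=G(\beta)$. For a nonnegative function $\psi$ of words of length $k$, let
$$\mathcal I[\psi]=\max_{a_1}\int\cdots\max_{a_k}\int\psi(h)\,do_k\cdots do_1.$$
This functional is monotone and sublinear, and $\|\mu\|_k=\mathcal I[\|\mu L^h\|_0]$.

Put $\mu_j=g(s_j)\delta_{s_j}$. Symmetrization gives
$$\mathbb E\|\hat\mu-\mathbb E\hat\mu\|_k\le\frac2J\,\mathbb E\Bigl\|\sum_j\sigma_j\mu_j\Bigr\|_k.\tag{6}$$
Condition on the $s_j$, and define $u(h)=(\mu_jL^h(1))_{j\le J}$.

*Step 1: One observation.* Let $(\chi_i)$ be nonnegative measures on $\mathcal S$, indexed by any measure space. Taking $L^\rho$ norms in the index, we claim that
$$\int\|\chi_i(Z_o)\|_{L^\rho}\,do\le G\,\|\chi_i(1)\|_{L^\rho}.\tag{7}$$
Indeed, let $p_i$ be the image of $\chi_i/\chi_i(1)$ under $\phi$. Let $p$ be the mixture of the $p_i$ with weights proportional to $\chi_i(1)^\rho$. Jensen's inequality gives
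$$\|\chi_i(Z_o)\|_{L^\rho}^\rho\le\|\chi_i(1)\|_{L^\rho}^\rho\int W(o\mid x)^\rho\,p(dx).$$
Taking roots and integrating proves (7). Applying (7) $k$ times, from the innermost integral outward, yields
$$\mathcal I[|u|_\rho]\le(\lambda G)^kJ^{1/\rho}.\tag{8}$$

*Step 2: The $\ell_2$ norm.* We show that
$$\mathcal I[|u|_2]\le U:=\sqrt{J/\lambda}\;\bar M^{1/2-\beta}(\lambda G)^k.\tag{9}$$
For $k=0$ this is immediate. For $\bar M=J$ it follows from (8) and $|u|_2\le|u|_\rho$.

Otherwise, let $v(h)$ be the $L^\rho(\bar\nu)$ norm of the function
$$s\mapsto\lambda(\delta_sZ_{o_1})L^{a_2,o_2}\cdots L^{a_k,o_k}(1).$$
By (7), $\mathcal I[v]\le(\lambda G)^k$. Since $R_a(s,\cdot)\le(M/\lambda)\bar\nu$, Jensen's inequality gives $|u|_\infty\le(M/\lambda)^{1/\rho}v$. The weighted arithmetic–geometric mean inequality then gives
$$|u|_2\le|u|_\rho^{\rho/2}|u|_\infty^{1-\rho/2}\le\sqrt J\,(M/\lambda)^{1/2-\beta}\Bigl[\tfrac\rho2J^{-1/\rho}|u|_\rho+\bigl(1-\tfrac\rho2\bigr)v\Bigr].$$
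Applying $\mathcal I$ proves (9).

*Step 3: The maximum over actions.* Define
$$X(h)=\sum_{f'\in\mathcal F}\Bigl(\Bigl|\sum_j\sigma_j\mu_jL^h(f')\Bigr|-\theta_k|u(h)|_2\Bigr)_+.$$
Then $\|\sum_j\sigma_j\mu_j\|_k\le\theta_kU+\mathcal I[X]$. Since $|\mu_jL^h(f')|\le u_j(h)$, integrating Hoeffding's tail bound gives
$$\mathbb E_\sigma X(h)\le2|\mathcal F|e^{-\theta_k^2/2}|u(h)|_2=|\mathcal A|^{-k}|u(h)|_2.$$
Bound each maximum in $\mathcal I[X]$ by a sum. For each of the $|\mathcal A|^k$ action sequences, $\int|u|_2\,do_{1:k}\le U$ by (9). Hence $\mathbb E_\sigma\mathcal I[X]\le U$.

The right side of (6) is therefore at most $4\theta_kU/J$. Minimizing over $\beta\in\{0,\beta_\star\}$ gives $e_k$. ∎

**Lemma 2 (One filter step).** *Fix a cloud $m$, an action $a$ and an observation $o$, and let $m'$ be the next cloud. Then $\mathbb E\|m'-\tau(m,a,o)\|_k\le3\Lambda e_k$.*

*Proof.* Apply Lemma 1 to the propagated particles, with $g=Z_o/g_{\max}$. Here $\mu:=\mathbb E\hat\mu=mK^{a,o}/g_{\max}$ has mass at least $1/\Lambda$. With $\delta=\hat\mu-\mu$,
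$$\frac{\hat\mu}{\hat\mu(1)}-\frac\mu{\mu(1)}=\frac1{\mu(1)}\Bigl(\delta-\delta(1)\frac{\hat\mu}{\hat\mu(1)}\Bigr).$$
By (4), this difference has expected seminorm at most $2\Lambda e_k$. Resampling adds at most $e_k$, by Lemma 1 with $g=1$. ∎

### B.3 Forgetting under the Doeblin Condition

Realize the hidden chain using independent Bernoulli$(\varepsilon)$ marks $\xi_1,\xi_2,\dots$. If $\xi_t=1$, the state $S_t$ is drawn from $\nu$. Otherwise it is drawn from $R_{A_{t-1}}(S_{t-1},\cdot)$.

A *run* is the record of actions, observations and clouds. Let $b_n^\nu$ be the law of $S_n$ given the run up to time $n$ and the event $\xi_1=1$. This is the exact filter restarted from $\nu$ at time $1$.

**Lemma 3 (Forgetting).** *There are $C_0,c_0>0$, depending only on $\varepsilon$ and $\Lambda$, such that for every initial belief, initial cloud and controller,*
$$\mathbb E\bigl[\|b_n^\nu-b_n\|_{\rm TV}\mid\xi_1=1\bigr]\le\varphi_n:=C_0e^{-c_0n}.$$

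*Proof.* Put $T_i^0=L^{A_{i-1},O_i}$ and $\mu T_i^1=\varepsilon\mu(1)\nu Z_{O_i}$. Given the run, the law of $(\xi_{1:n},S_n)$ is proportional to $b_0T_1^{\xi_1}\cdots T_n^{\xi_n}$.

Draw a conditionally independent copy $(\xi',S_n')$ from this law. Unconditionally, $\xi'$ is also an independent Bernoulli$(\varepsilon)$ sequence. Let $E$ be the event that there is no $i\le n$ with $\xi_i=\xi_i'=1$.

*Step 1: Coupling.* The operator $T_i^1$ has rank one. So, given the run and $\xi_i=1$, the state $S_n$ is independent of $\xi_{1:i-1}$. It follows that $S_n$ and $S_n'$ have the same law given the run, the event $\xi_1=1$, and the event that the first common restart is at $i$. Therefore
$$\|b_n^\nu-b_n\|_{\rm TV}\le2\,\mathbb P(E\mid\text{run},\ \xi_1=1).$$
The expectation in the lemma is thus at most $2\mathbb P(E)/\varepsilon$.

*Step 2: Good blocks.* Choose $\ell$ with $2\lambda^\ell\le1/8$. Take $B=\lfloor n/(2\ell+1)\rfloor$ disjoint blocks of $2\ell+1$ consecutive times. Call a block *good* for $\xi$ if $\xi$ has a one among its first $\ell$ times and a one among its last $\ell$ times.

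By Hoeffding's inequality, more than $B/4$ blocks are bad with probability at most $e^{-B/32}$. The same holds for $\xi'$.

*Step 3: A common restart.* In every good block, erase the marks strictly between the first one, at time $i$, and the last one, at time $j$. The center of the block is erased, and refilling the erased marks does not change which positions are erased.

Condition on the run and the unerased marks. By the rank-one property, the fillings of different blocks are independent. A filling has weight
$$(\nu Z_{O_i})T_{i+1}^{\xi_{i+1}}\cdots T_{j-1}^{\xi_{j-1}}(1).$$
This weight lies between $g_{\min}^{j-i}$ and $g_{\max}^{j-i}$ times the filling's Bernoulli probability. Since $j-i\le2\ell$, the center mark equals one with conditional probability at least $\varepsilon\Lambda^{-2\ell}$.

Applying this to both copies, on the blocks that are good for both, gives
$$\mathbb P(E)\le2e^{-B/32}+(1-\varepsilon^2\Lambda^{-4\ell})^{B/2}.\qquad∎$$

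### B.4 Particle Filter Stability

**Proposition 2.** *There is $C=C(\varepsilon,\Lambda)$ such that $\mathbb E\|b_t-b_t^J\|_k\le C\bar e$ for all $t$, all $k$ and all controllers.*

*Proof.* Fix $k$. For an initial cloud $m$ and a controller $\pi$, define a measure $\Pi_n$ on runs of length $n$ as follows. Draw actions from $\pi$, draw clouds from the filter, and integrate each observation against $do$.

If the hidden state starts from $b$, the run has law $bK^h(1)\,d\Pi_n$, where $h$ is its word. Writing $m_n$ for its last cloud, define
$$\Gamma_n^{m,\pi}(\mu)=\int\|\mu K^h-\mu K^h(1)\,m_n\|_k\,d\Pi_n.$$
This is a seminorm in $\mu$. For a probability measure $b$, it equals the expected filter error at time $n$ when the hidden state starts from $b$. If $\pi'$ denotes the continuation of $\pi$ after one step, then
$$\Gamma_n^{m,\pi}(\mu)=\int\Gamma_{n-1}^{m_1,\pi'}(\mu K^{a,o})\,d\Pi_1.\tag{10}$$

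Introduce two worst-case errors, both at most $2$:
$$\alpha_n=\sup_{m,\pi}\Gamma_n^{m,\pi}(m),\qquad\omega_n=\sup_{m,\pi}\int\Gamma_{n-1}^{m_1,\pi'}(\nu Z_o)\,d\Pi_1.$$
In $\alpha_n$, the hidden state is drawn from the cloud itself, so $\alpha_0=0$. The integral in $\omega_n$ equals $\mathbb E[\|b_n^\nu-m_n\|_k\mid\xi_1=1]$, whatever the initial hidden law.

*Step 1: Effect of a perturbation.* For all $m,\pi,\mu$,
$$\Gamma_n^{m,\pi}(\mu)\le\varepsilon\sum_{i=0}^{n-1}\omega_{n-i}\|\mu\|_i+2\|\mu\|_{n+k}.\tag{11}$$
For $n=0$ this is (4). For $n\ge1$, insert (3) into (10). The restart part contributes at most $\varepsilon\omega_n|\mu(1)|\le\varepsilon\omega_n\|\mu\|_0$. Apply the induction hypothesis to $\mu L^{a,o}$. Integrating over $o$ and averaging over $a$ raises each seminorm index by one, which gives (11).

*Step 2: Accumulation.* Put $\eta_n=\varepsilon\sum_{i<n}\omega_{n-i}e_i+2e_{n+k}$. Take $\mu=m$ in (10), and write
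$$mK^{a,o}=mK^{a,o}(1)\,\bigl[m_1+(\tau(m,a,o)-m_1)\bigr].$$
The triangle inequality, (11) and Lemma 2 give $\alpha_n\le\alpha_{n-1}+3\Lambda\eta_{n-1}$.

Similarly, writing $b_0=b_0^J+(b_0-b_0^J)$ and using Lemma 1 gives $\mathbb E\|b_t-b_t^J\|_k\le\alpha_t+\eta_t$. Thus both $\alpha_t$ and this error are at most
$$z_t:=3\Lambda\sum_{n=0}^t\eta_n\le3\Lambda\bar e\Bigl(2+\varepsilon\sum_{n=1}^t\omega_n\Bigr).\tag{12}$$

*Step 3: Closing the recursion.* Start the hidden state from the cloud $m$, and compare $b_n^\nu$ with $m_n$ through the exact filter started from $m$. Lemma 3 and $\mathbb P(\xi_1=1)=\varepsilon$ give
$$\omega_n\le\varphi_n+\alpha_n/\varepsilon.$$
Since $z_t$ is nondecreasing, (12) becomes
$$z_t\le3\Lambda\bar e\Bigl(2+\sum_{n\ge1}\varphi_n+tz_t\Bigr).$$
Let $n_\star=\lfloor1/(6\Lambda\bar e)\rfloor$ and $C_1=6\Lambda(2+\sum_n\varphi_n)$. For $t\le n_\star$, we obtain
$$z_t\le C_1\bar e,\qquad\omega_t\le\varphi_t+C_1\bar e/\varepsilon.$$
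This proves the proposition for $t\le n_\star$.

*Step 4: Later times.* Let $t>n_\star$. The first restart of the hidden chain after time $t-n_\star$ occurs at $t-n_\star+j$ with probability $\varepsilon\lambda^{j-1}$. Condition on this event, for $j\le n_\star$, and on the past up to the preceding time.

Compare $b_t$ and $b_t^J$ with the exact filter restarted from $\nu$ at that restart. The two expected distances are at most $\varphi_{n_\star-j+1}$ and $\omega_{n_\star-j+1}$. Therefore
$$\mathbb E\|b_t-b_t^J\|_k\le\frac{C_1\bar e}\varepsilon+2\sum_{j=1}^{n_\star}\varepsilon\lambda^{j-1}\varphi_{n_\star-j+1}+2\lambda^{n_\star}.$$
The last two terms decay exponentially in $n_\star$. Their sum is therefore at most $C'/(n_\star+1)\le6\Lambda C'\bar e$, for some $C'=C'(\varepsilon,\Lambda)$. ∎

### B.5 Proof of the Upper Bound (Theorem 1)

**Lemma 4 (Action values).** *For all beliefs $b,b'$, we have $d_Q(b,b')\le V_{\max}\sum_{k\ge0}\gamma^k\|b-b'\|_k$.*

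*Proof.* Extend $V^\star$ and $Q^\star$ to nonnegative measures by homogeneity, so that
$$Q^\star(\mu,a)=\mu(r(\cdot,a))+\gamma\int V^\star(\mu K^{a,o})\,do.$$
Both are suprema over policies of integrals of functions with values in $[0,V_{\max}]$. They are therefore $V_{\max}$-Lipschitz in $\|\cdot\|_{\rm TV}$.

We show by induction on $n$ that, for nonnegative $\mu,\mu'$ and $\delta=\mu-\mu'$,
$$\max_a|Q^\star(\mu,a)-Q^\star(\mu',a)|\le V_{\max}\Bigl(\sum_{k<n}\gamma^k\|\delta\|_k+\gamma^n\|\delta\|_{\rm TV}\Bigr).$$
The case $n=0$ is the Lipschitz bound.

For the induction step, pass from $\mu K^{a,o}$ to $\mu'K^{a,o}$ through the measure $\varepsilon\mu(1)\nu Z_o+\mu'L^{a,o}$. The first difference is $\delta L^{a,o}$. The induction hypothesis applies to it and, after integration over $o$, yields the terms with $k\ge1$ and the remainder.

The second difference is $\varepsilon\delta(1)\nu Z_o$, which contributes at most $\gamma V_{\max}\|\delta\|_0$. The reward contributes at most $R_{\max}\|\delta\|_0$. Since $R_{\max}+\gamma V_{\max}=V_{\max}$, the induction closes. Letting $n\to\infty$ proves the lemma. ∎

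*Proof of Theorem 1.* Proposition 2 with $k=0$, together with (5), bounds the filtering error. Proposition 2, Lemma 4 and (5) bound $\mathbb E\,d_Q$. Since $A_t$ maximizes $\widehat Q_t$,
$$\mathbb E\,\mathrm{gap}_t\le2\,\mathbb E\,d_Q(b_t,b_t^J)+2\zeta,$$
and (1) gives the regret bound. The last claim follows from the estimate stated after (5). ∎

### B.6 Growth of the Weights

Both lower bounds rest on the following near-converse to (7).

**Lemma 5 (Growth).** *Let $\beta\in[0,1)$, let $w$ be a finite nonnegative vector, and let the $x_i$ be independent with law $p$. Then*
$$\int\mathbb E\,\bigl|(w_iW(o\mid x_i))_i\bigr|_\rho\,do\ge G_p(\beta)\,|w|_\rho-\Lambda|w|_2.$$

*Proof.* Fix $o$, and put $Y_i=W(o\mid x_i)/q(o)\le\Lambda$ and $H=\sum_iw_i^\rho Y_i^\rho$. Using $|a^{1/\rho}-b^{1/\rho}|\le|a-b|^{1/\rho}$ and Jensen's inequality,
$$\mathbb EH^{1/\rho}\ge(\mathbb EH)^{1/\rho}-(\operatorname{Var}H)^{1/(2\rho)}\ge\|Y_1\|_{L^\rho}|w|_\rho-\Lambda|w|_{2\rho}.$$
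Now use $|w|_{2\rho}\le|w|_2$, multiply by $q(o)$, and integrate. ∎

### B.7 Proof of the Minimax Lower Bound (Theorem 2)

*Step 1: The model.* Set
$$n=\Bigl\lceil\frac{\log\bar M}{\log(1/\lambda)}\Bigr\rceil,\qquad D=\Bigl\lfloor\frac{\bar M}{2n}\Bigr\rfloor,\qquad N=Jn,\qquad\eta=\sqrt{\frac D{24N}}<1.$$
For $M_0$ large, we have $n\ge2$ and $D\ge\bar M/(4n)$. If $\beta_\star<1/2$, choose $p$ with $\lambda G_p(\beta_\star)\ge1-1/(2n)$. Otherwise take any $p$.

The states are triples $(i,j,y)\in\{1,\dots,D\}\times\mathbb Z_n\times\{\pm1\}$. With probability $\lambda$, the clock $j$ advances by one. With probability $\varepsilon$, the whole state is redrawn uniformly. The actions $a=\pm1$ do not affect the dynamics and earn $R_{\max}(1+ay)/2$. We take $f=y$.

Draw inputs $x_{i,j}\sim p$ and uniform signs $\sigma_i$, all independent, and set
$$\phi(i,j,y)=x_{i,j},\qquad b_0(i,0,y)=\frac{1+\eta\sigma_iy}{2D}.$$
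We bound the algorithm's loss averaged over $(x,\sigma)$. Some realization then gives the required POMDP.

*Step 2: The posterior.* For $t\le n$, put
$$u_{t,i}=\frac{\lambda^t}D\prod_{j=1}^tW(o_j\mid x_{i,j}).$$
Let $w_t$ be $u_t$ divided by the density of $o_{1:t}$ given $x$. This density does not depend on $\sigma$. Paths containing a restart have a symmetric label, so
$$b_t(y)=\eta\sum_iw_{t,i}\sigma_i.$$

With $\rho=1/(1-\beta_\star)$, define
$$\Phi_t=\mathbb E|w_t|_\rho=\mathbb E\int|u_t|_\rho\,do_{1:t},\qquad\Psi_t=\mathbb E|w_t|_2=\mathbb E\int|u_t|_2\,do_{1:t}.$$
We claim that
$$\max_{t<n}\Psi_t\ge\frac{D^{-\beta_\star}}{4\Lambda n}.\tag{13}$$
If $\beta_\star=1/2$, this follows from $\Psi_0=D^{-1/2}$.

Otherwise, each of the first $n$ steps reads fresh inputs, so Lemma 5 gives $\Phi_{t+1}\ge(1-\frac1{2n})\Phi_t-\Lambda\Psi_t$. Since $\Phi_0=D^{-\beta_\star}$,
$$\Phi_n\ge\tfrac12D^{-\beta_\star}-\Lambda\sum_{t<n}\Psi_t.$$
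On the other hand,
$$\Phi_n\le\mathbb E\int|u_n|_1\,do_{1:n}=\lambda^n\le1/\bar M\le D^{-\beta_\star}/4.$$
This proves (13). Fix a time $t<n$ attaining the maximum.

*Step 3: What the samples reveal.* By time $t$, the algorithm has used at most $N$ samples from $b_0$. Give it all $N$, and let $\hat\sigma_i$ be the conditional mean of $\sigma_i$ given the samples.

Given the sampled indices, the $\hat\sigma_i$ are independent and centered. Each sample with index $i$ carries at most $\eta^2$ nats about $\sigma_i$, and there are $N/D$ such samples on average. Mutual information is subadditive over conditionally independent samples, so Pinsker's inequality [7] gives
$$\mathbb E\hat\sigma_i^2\le2N\eta^2/D=1/12.$$

The pair $(x,O_{1:t})$ is independent of the signs and the samples. Hence every decision $A_t\in\{\pm1\}$ satisfies
$$\mathbb E[A_tb_t(y)]\le\eta\,\mathbb E\Bigl|\sum_iw_{t,i}\hat\sigma_i\Bigr|\le\frac{\eta\Psi_t}{\sqrt{12}}.$$
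By (2), $\mathbb E|b_t(y)|\ge\eta\Psi_t/\sqrt3$. Therefore
$$\mathbb E\bigl[|b_t(y)|-A_tb_t(y)\bigr]\ge\frac{\eta\Psi_t}{\sqrt{12}}\ge\frac{c'\,D^{1/2-\beta_\star}}{\sqrt J\,n^{3/2}}\ge\frac{2c\,\Delta}{\log^2\bar M}.$$

The left side equals $2\,\mathbb E\,\mathrm{gap}_t/R_{\max}$, so (1) gives the regret bound. For an estimate $\hat f_t$, take $A_t=\operatorname{sign}\hat f_t$ and use $|b_t(y)|-A_tb_t(y)\le2|\hat f_t-b_t(y)|$. ∎

### B.8 Proof of Persistence (Theorem 3)

*Step 1: The model.* Fix an input law $p$, to be chosen below. A state is a label and a string, $s=(y,x_0,x_1,\dots)$, and the sensor reads $\phi(s)=x_0$. Under $\nu=b_0$, the label is a uniform sign, the symbols have law $p$, and all are independent.

With probability $\lambda$, the string shifts left and the label is kept. With probability $\varepsilon$, the state is redrawn from $\nu$. Actions have no effect on the dynamics. The observations are then independent with density $q$, and they are independent of the labels. With $f=y$, we therefore have $b_t(f)=0$.

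Each draw from $\nu$ made by the filter founds a family, whose members share one state. Let $w_t$ be the vector of family weights in $b_t^J$.

Let $\mathcal G_t$ be generated by the observations, the filter's restart and resampling outcomes, and the particle symbols read up to time $t$. Then $w_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the labels and unread symbols of the families remain independent with their prior laws, because the filter has not used them. By (2),
$$\mathbb E|b_t^J(f)|\ge\Psi_t/\sqrt3,\qquad\text{where }\Psi_t=\mathbb E|w_t|_2.\tag{14}$$
Since $\Psi_t\ge J^{-1/2}$, this proves the filtering claim when $\beta_\star=1/2$.

*Step 2: A drift inequality.* Fix $\beta\in[0,1)$ and let $\Phi_t=\mathbb E|w_t|_\rho$. There are at most $J$ families, so $J^{-\beta}\le\Phi_t\le1$. Let $\tilde w$ be the family weights after propagation, and let $w'$ be the weights after reweighting.

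In propagation, each old family keeps a fraction $\lambda$ of its weight in expectation. Resampling preserves weights in expectation. Convexity of norms gives
$$\mathbb E|\tilde w|_\rho\ge\lambda\Phi_t,\qquad\Phi_{t+1}\ge\mathbb E|w'|_\rho,\qquad\Psi_{t+1}\ge\mathbb E|w'|_2.$$

For reweighting, condition on $\mathcal G_t$ and the new restart outcomes. The symbols $x^{(i)}$ now read by the families are independent with law $p$. The observation $O_{t+1}$ is independent of them and has density $q$. Put
$$Y_i=\frac{W(O_{t+1}\mid x^{(i)})}{q(O_{t+1})},\qquad\bar Y=\sum_i\tilde w_iY_i.$$
Then $w_i'=\tilde w_iY_i/\bar Y$. Since $|w'|_\rho\le1$,
$$|w'|_\rho\ge|(\tilde w_iY_i)_i|_\rho-|\bar Y-1|.$$
The conditional mean of $|\bar Y-1|$ is at most $\Lambda|\tilde w|_2$, by a variance bound. Lemma 5 now gives
$$\mathbb E|w'|_\rho\ge G_p(\beta)\,\mathbb E|\tilde w|_\rho-2\Lambda\,\mathbb E|\tilde w|_2.$$
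Finally, $\tilde w_i\le\Lambda w_i'$. Combining these bounds,
$$\Phi_{t+1}\ge\lambda G_p(\beta)\,\Phi_t-2\Lambda^2\Psi_{t+1}.$$
When $\lambda G_p(\beta)\ge1$, summing over $t<T$ and using $J^{-\beta}\le\Phi_t\le1$ yields
$$2\Lambda^2\sum_{t=1}^T\Psi_t\ge(\lambda G_p(\beta)-1)\,TJ^{-\beta}-1.\tag{15}$$

*Step 3: Choice of parameters.* Suppose $\beta_\star<1/2$, and take $\beta=\beta_\star+1/\log J<1$. By Proposition 1, $\log G(\beta)\ge(\beta/\beta_\star)\log(1/\lambda)$. Hence $\lambda G(\beta)\ge1+2\varepsilon/\log J$.

Choose $p$ with $\lambda G_p(\beta)\ge1+\varepsilon/\log J$. If some $p$ attains $G(\beta_\star)$, convexity of $\log G_p$ shows that this $p$ works for every $J$. Since $J^{-\beta}=J^{-\beta_\star}/e$ and $2\sqrt3\,e<10$, inequalities (14) and (15) prove the filtering claim.

*Step 4: Regret.* For $\eta\in[1/J,1]$, give one action the reward $R_{\max}(1+\eta)/2$ and the other the reward $R_{\max}(1+y)/2$. The first action is always optimal.

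The exact planner chooses the second action whenever $b_t^J(y)>\eta$, and then $\mathrm{gap}_t=R_{\max}\eta/2$. The law of $b_t^J(y)$ is symmetric and does not depend on $\eta$. By (1),
$$\frac{\mathrm{Reg}_T}T\ge\frac{R_{\max}}4F_T(\eta),\qquad F_T(\eta):=\frac\eta T\sum_{t=1}^T\mathbb P(|b_t^J(y)|>\eta).$$
Moreover,
$$\int_{1/J}^1F_T(\eta)\,\frac{d\eta}\eta\ge\frac1T\sum_{t=1}^T\mathbb E|b_t^J(y)|-\frac1J.$$
The measure $d\eta/\eta$ has mass $\log J$ on $[1/J,1]$, and $0\le F_T\le1$. For $J\ge J_0$, the filtering claim and the reverse Fatou lemma give an $\eta$ with
$$\limsup_TF_T(\eta)\ge4cJ^{-\beta_\star}/\log^2J.$$
This proves the regret claim. ∎

**The doubling map.** For $\mathcal X=\{0,1\}$ and uniform $p$, the strings are binary expansions and the shift is $s\mapsto2s\bmod1$. The proof used only two properties of the label: its true posterior mean is zero, and its values across families are independent uniform signs given $\mathcal G_t$. The next unread digit, written as the sign $2x_1-1$, has both properties. The label can therefore be dropped, which proves the claim of Section 5.
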